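# Tight Limits on Approximating the Maximal Parsing Performance of Non-Terminally Separated Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luque and Infante-Lopez bound the performance of Unambiguous Weakly Non-Terminally Separated (UWNTS) grammars on a gold treebank by maximizing a measure $W$, and they prove that this maximization is NP-hard. We determine the optimal exponent of its approximation ratio. For a treebank with $N$ symbols, we give a polynomial-time algorithm with ratio $3N^{2/3}$. We then show that ratio $N^{2/3-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even for a single sentence over two letters. Both results also hold for the recall and for the $F_1$ itself. When sentences have length at most $N^\beta$, the optimal exponent is $\min\{2/3,(1+\beta)/2\}$. Finally, we treat sentences of constant length and treebanks whose optimal $F_1$ is high.

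## 1 Introduction

A class of grammars can be assessed for unsupervised parsing before any learner is designed, by asking for the best score that a member of the class obtains on a gold treebank. Luque and Infante-Lopez [9,10] did this for UWNTS grammars, a variant of the unambiguous NTS grammars whose PAC-learnability was studied by Clark [6]. They maximize the recall and a measure $W$, correct brackets minus incorrect brackets, and derive from the two optima an upper bound for the $F_1$.

Their method relies on integer programming, and Theorem 3 of [10] shows that maximizing $W$ is NP-hard. That theorem concerns exact optimization. It leaves room for a fast method that gives nearly exact bounds, which would be enough to assess the class. We know of no later approximation algorithm or inapproximability theorem for these problems. The hardness of $F_1$-averaging for discontinuous trees [13] concerns a different search space.

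In this paper we give upper and lower bounds with matching exponents for $W$, for the recall and for the $F_1$. The exponent is $2/3$, measured against the number $N$ of symbols in the treebank. The lower bound assumes only $\mathrm P\ne\mathrm{NP}$. It holds for one binary sentence, whereas the reduction of [10] uses a growing alphabet and many sentences.

The problems are instances of Maximum Weight Independent Set, but the exponent is not inherited from that problem. Writing one sentence per edge of a graph gives only the exponent $1/2$. To go further we use nested constituents, so that one piece of text encodes a whole complete bipartite graph. Our algorithm shows where this compression must stop: many nested strings with few occurrences always contain a large solution.

We use a known algorithm for ordered graphs [1] and the inapproximability of independent set [14]. Amplifying a gap by lexicographic powers is also a known technique. In particular, these powers, and descriptions of graphs by complete bipartite graphs between intervals, appear in work on twin-width [4,5].

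## 2 Notation and Definitions

Let $S$ be a finite set of non-empty sentences, with total length $N$ and maximum length $\ell$. A *span* of a sentence $a_0\dots a_{m-1}$ is a pair of positions $(i,j)\neq(0,m)$ with $0\le i$, $j\le m$ and $j-i\ge2$. It is an *occurrence* of the string $a_i\dots a_{j-1}$. We write $o(s)$ for the number of occurrences of $s$ in $S$, and we only consider strings with $o(s)\geq1$.

Spans $(i,j)$ and $(i',j')$ of one sentence *cross* if $i<i'<j<j'$ or $i'<i<j'<j$. A *bracketing* of $S$ is a set of spans of which no two cross. It has fewer than $N$ elements, since they are branching nodes of a forest with $N$ leaves. A *treebank* $(S,B)$ consists of $S$ and a gold bracketing $B$, with $K=|B|\ge1$ brackets. As in the objective functions of [10], whole-sentence brackets are not scored. Section 6 discusses the other convention.

Two strings, possibly equal, *conflict* if an occurrence of one crosses an occurrence of the other. A set $C$ of strings is *compatible* if there is no conflict among its members. The occurrences of its members then form a bracketing, so

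$$\sum_{s\in C}o(s)\le N.\tag{1}$$

For a function $w$ on strings, $w(C)$ denotes $\sum_{s\in C}w(s)$.

### 2.1 UWNTS Grammars

**Definition 1 ([10]).** A context-free grammar with start symbol $Z$ is *UWNTS* if it is unambiguous, no right-hand side contains $Z$, and

$$X\Rightarrow^*\xi\eta\zeta\ \text{ and }\ Y\Rightarrow^*\eta\quad\text{imply}\quad X\Rightarrow^*\xi Y\zeta$$

for all nonterminals $X$ and $Y\ne Z$ and all strings $\xi,\eta,\zeta$ of grammar symbols.

The next lemma is Theorem 1 of [10]. We include an argument because our algorithms must output a grammar.

**Lemma 1.** *A bracketing of $S$ is produced by a UWNTS grammar whose language contains $S$ if and only if it consists of all occurrences of the members of a compatible set $C$. The grammar can be built from $C$ in polynomial time.*

*Proof.* Suppose a UWNTS grammar brackets an occurrence of $s$. Then $Y\Rightarrow^*s$ for some $Y\ne Z$, and so $Z\Rightarrow^*uYv$ whenever $usv\in S$. By unambiguity every occurrence of $s$ is bracketed. Brackets do not cross, so the bracketed strings are compatible.

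Conversely, let $C$ be compatible. For $s\in C\cup S$, obtain $\tilde s$ from $s$ by replacing each maximal proper factor $t\in C$ with a nonterminal $X_t$. These factors are disjoint. Take the rule $X_s\to\tilde s$ for each $s\in C$. For each $s\in S$ take $Z\to X_s$ if $s\in C$, and $Z\to\tilde s$ otherwise.

Each $X_s$ has one derivation tree, and $Z$ has one per sentence. In these trees, the nodes labeled $X_t$ correspond exactly to the intervals spelling $t\in C$. If $X\Rightarrow^*\xi\eta\zeta$ and $X_t\Rightarrow^*\eta$, then $\xi\eta\zeta$ is a cut of one of the trees, in which $\eta$ covers an interval spelling $t$. Replacing $\eta$ with the node $X_t$ of that interval gives another cut. Hence $X\Rightarrow^*\xi X_t\zeta$. □

### 2.2 Graphs

Let $\Gamma$ be a simple graph on $[n]=\{0,\dots,n-1\}$, with independence number $\alpha(\Gamma)$. Its *lexicographic power* $\Gamma^k$ has vertex set $[n]^k$. Two words are adjacent if their letters at the first position where they differ are adjacent in $\Gamma$. It is well known that

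$$\alpha(\Gamma^k)=\alpha(\Gamma)^k.\tag{2}$$

Indeed, a set of words is independent exactly when, for each prefix, the letters that follow it in the set are independent in $\Gamma$.

We use the following two results.

**Fact 1 (Akcoglu, Aspnes, DasGupta and Kao [1, Theorem 3]).** Suppose a vertex-weighted graph is given with a vertex ordering in which the later neighbors of any vertex contain no independent set of size greater than $k$, where $k\geq1$. Then an independent set with at least $1/k$ of the maximum weight can be found in polynomial time.

**Fact 2 (Zuckerman [14], gap form of Theorem 1.1).** For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha(\Gamma)\ge n^{1-\delta}$ from those with $\alpha(\Gamma)\le n^\delta$.

## 3 The Measures and Their Relationship to Linear Weights

Let $c(s)$ be the number of occurrences of $s$ that belong to $B$, and let $d(s)=o(s)-c(s)$. A compatible set $C$ has $H=c(C)$ hits and $M=d(C)$ misses. Its scores are

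$$W=H-M,\qquad R=\frac HK,\qquad F_1=\frac{2H}{K+H+M}.$$

We also use the Jaccard index $J=H/(K+M)\in[0,1]$. It determines the $F_1$ through

$$F_1=\varphi(J),\qquad \varphi(t)=\frac{2t}{1+t}.$$

On $[0,1]$ the function $\varphi$ is increasing, and it satisfies $t\le\varphi(t)\le2t$ and $\varphi(t/\rho)\ge\varphi(t)/\rho$ for $\rho\ge1$. A star denotes the maximum of a score over all compatible sets.

Both $W$ and $R$ are sums of weights over $C$. We treat $J$ by the usual linearization of a ratio [7], which has also been applied to F-measures in classification [12].

**Lemma 2.** *Let $\lambda=J^*$ and $w_\lambda(s)=c(s)-\lambda d(s)$. The maximum of $w_\lambda(C)$ over compatible sets is $\lambda K$. If $C$ is compatible, $0\le\theta\le\lambda$ and $w_\lambda(C)\ge\theta K$, then $J(C)\ge\theta$.*

*Proof.* The inequality $J(C)\le\lambda$ is equivalent to $H-\lambda M\le\lambda K$, with equality for an optimal set. If $H-\lambda M\ge\theta K$, then $H\ge\theta(K+M)$. □

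We do not know $\lambda$, but it is a fraction $p/q$ with $0\le p\le N$ and $1\le q\le2N$. We can try all these fractions and keep the output with the best $F_1$. Taking $\theta=\lambda/\rho$ gives the following.

**Corollary 1.** *Suppose that, for any rational weights, a compatible set with at least $1/\rho$ of the maximum weight can be found in polynomial time. Then the same ratio $\rho$ can be achieved for each of $W$, $R$ and $F_1$.*

## 4 The Approximation of $W$, $R$ and $F_1$

We first state the problems and the main theorem. Then we give the algorithm, the encoding of graphs, and the hardness proof.

**Definition 2.** Given a treebank, the problems *MW-UWNTS*, *MR-UWNTS* and *MF-UWNTS* ask for $W^*$, $R^*$ and $F_1^*$, respectively. To *approximate* one of them within $\rho$ is to compute a number between $\mathrm{OPT}/\rho$ and $\mathrm{OPT}$.

After scaling, this is the task of computing an upper bound that exceeds the optimum by a factor of at most $\rho$. Our hardness results therefore apply to bounding methods that never construct a grammar.

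**Theorem 1.** *The following hold for each of MW-UWNTS, MR-UWNTS and MF-UWNTS.*

*(a) A deterministic polynomial-time algorithm finds a UWNTS grammar whose score is within a factor $3\min\{N^{2/3},\sqrt{N\ell}\}$ of the optimum.*

*(b) For every $\varepsilon\in(0,1/2)$, approximation within $N^{2/3-\varepsilon}$ is NP-hard, even if $S$ is a single sentence over $\{0,1\}$.*

*(c) For every $\beta\in(0,1]$ and $\varepsilon\in(0,1/2)$, approximation within $N^{\min\{2/3,(1+\beta)/2\}-\varepsilon}$ is NP-hard for treebanks over $\{0,1\}$ with $\ell\le N^\beta$.*

### 4.1 Approximating the Problems

Fix rational weights $w$. Let $V$ be the set of strings that have positive weight and do not conflict with themselves. Some optimal set is contained in $V$, so we assume $V\ne\emptyset$. There are at most $N^2$ spans, so $V$ and its conflicts can be computed in polynomial time.

**Definition 3.** A *tower* is a set $\{s_1,\dots,s_m\}\subseteq V$ such that each $s_i$ is a proper substring of $s_{i+1}$ and $o(s_1)=\dots=o(s_m)$.

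**Lemma 3.** *Every tower is compatible, and a tower of maximum weight can be found in polynomial time.*

*Proof.* Fix nested copies of $s_1,\dots,s_m$ inside $s_m$. Each occurrence of $s_m$ yields an occurrence of $s_i$ at the chosen offset, and different occurrences yield different ones. Since $o(s_i)=o(s_m)$, this accounts for all occurrences of $s_i$.

The occurrences of $s_m$ have equal length and do not cross, so they are disjoint. Thus any two occurrences of members of the tower are nested or disjoint.

Towers are the paths of an acyclic digraph on $V$, with an arc from $s$ to $t$ when $s$ is a proper substring of $t$ and $o(s)=o(t)$. A path of maximum weight is found by dynamic programming. □

Let $A$ be the maximum weight of a tower, and put

$$Q=\max\{N^{1/3},\sqrt{N/\ell}\}.$$

Call $s\in V$ *heavy* if $w(s)>A\,o(s)/Q$. This can be tested exactly, because $Q^6$ is rational. Singletons are towers, so $w(s)\le A$, and every heavy string has $o(s)<Q$.

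**Lemma 4.** *Let $s$ be heavy. Let $I$ be a compatible set of heavy strings such that every $t\in I$ conflicts with $s$ and has $o(t)\ge o(s)$. Then $|I|\le2Q\min\{Q,\ell\}$.*

*Proof.* For a position $p$ of a sentence, let $I_p$ consist of the members of $I$ that have an occurrence $(i,j)$ in that sentence with $i<p<j$. A span that crosses an occurrence of $s$ has one of its endpoints strictly inside. So $I$ is covered by at most $2o(s)$ of the sets $I_p$.

Choose one such occurrence for each member of $I_p$. These occurrences share a symbol and do not cross, so they are nested. Their lengths are distinct, which gives $|I_p|\le\ell$. Hence $|I|\le2o(s)\ell\le2Q\ell$.

For the other bound, fix an integer $k$ with $o(s)\le k<Q$. The strings $t\in I_p$ with $o(t)=k$ form a tower. Each weighs more than $Ak/Q$ and together they weigh at most $A$, so there are at most $Q/k\le Q/o(s)$ of them. There are fewer than $Q$ values of $k$. Therefore $|I_p|\le Q^2/o(s)$, and $|I|\le2Q^2$. □

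*Proof of Theorem 1(a).* Order the heavy strings by nondecreasing number of occurrences, and apply Fact 1 to their conflict graph. Let $C'$ be the result. Return $C'$ or a tower of weight $A$, whichever weighs more.

Consider an optimal set contained in $V$. By (1), its members that are not heavy weigh at most $AN/Q$ in total. By Lemma 4 and Fact 1, its heavy members weigh at most $2Q\min\{Q,\ell\}\,w(C')$. The ratio is thus at most

$$N/Q+2Q\min\{Q,\ell\}.$$

If $\ell\ge N^{1/3}$, then $Q=N^{1/3}$ and this equals $3N^{2/3}$. Otherwise $Q=\sqrt{N/\ell}>\ell$ and it equals $3\sqrt{N\ell}$. Corollary 1 and Lemma 1 complete the proof. □

### 4.2 Encoding Graph Powers in Binary Treebanks

Fix integers $a>b\ge0$ and $\tau\ge2$. Constants in asymptotic notation may depend on them. Given a graph $\Gamma$ on $[n]$, with $n\ge2$, we build a treebank whose gold constituents have conflict graph $\Gamma^{a+b}$. We define in turn the strings, the blocks of text in which they occur, and the sentences.

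**Strings.** Write a vertex of $\Gamma^{a+b}$ as $xy$, with $x\in[n]^a$ and $y\in[n]^b$. Give the words $x$ distinct binary codes $z_1\dots z_h$, where $h=\lceil a\log_2n\rceil$. The *core* of $x$ is

$$\kappa(x)=1z_11z_2\dots1z_h1.$$

A core has length at least three, begins and ends with $1$, and does not contain $00$.

Put $L=2(2n)^b$. For $0\le j\le b$ and $p\in[n]^j$, define

$$r(p)=L+\sum_{i=1}^jp_i(2n)^{b-i},\qquad \Delta_j=(n-1)\sum_{i=j+1}^b(2n)^{b-i}.$$

Summing the geometric series gives $2\Delta_j<(2n)^{b-j}$. In particular, $2\le L\le r(p)\le L+\Delta_0\le2L-1$. The vertex $xy$ is represented by the string

$$s(x,y)=0^{r(y)}\,\kappa(x)\,0^{r(y)}.$$

Different vertices receive different strings.

**Lemma 5.** *Let $p\in[n]^j$ and $y\in[n]^b$. If $y$ begins with $p$, then $r(p)\le r(y)\le r(p)+\Delta_j$. Otherwise $|r(y)-r(p)|>\Delta_j$.*

*Proof.* The first claim follows from the definitions. If $y$ begins with $p'\ne p$ of length $j$, then $|r(p')-r(p)|\ge(2n)^{b-j}>2\Delta_j$, while $|r(y)-r(p')|\le\Delta_j$. □

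**Blocks.** For $x,x'\in[n]^a$ and $p,p'\in[n]^j$, let

$$E(x,p;x',p')=0^{r(p)+\Delta_j}\ \kappa(x)\ 0^{r(p)+r(p')-1}\ \kappa(x')\ 0^{r(p')+\Delta_j}.$$

Put $T=3\tau n^a$. We use three kinds of blocks.

1. For each edge $\{x,x'\}$ of $\Gamma^a$, one block $E(x,p;x',p')$ with $p$ and $p'$ empty.
2. For each $x\in[n]^a$, each word $q$ over $[n]$ of length less than $b$, and each edge $\{u,v\}$ of $\Gamma$, one block $E(x,qu;x,qv)$.
3. For each $x\in[n]^a$, $T$ copies of $0^{2L}\kappa(x)0^{2L}$.

In each block of the third kind, the $n^b$ nested occurrences of the strings $s(x,y)$ are gold brackets. There are no other gold brackets.

To illustrate the blocks $E$ with small numbers, consider the strings $0^r\kappa0^r$ for $r\in\{8,9,12,13\}$, and the text $0^9\kappa0^{19}\kappa0^{13}$. Only $r=8,9$ fit around the first core. Occurrences around the two cores cross when their values of $r$ add up to at least $20$. The conflicts are therefore exactly those between $\{8,9\}$ and $\{12,13\}$.

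**Sentences.** List all blocks, with their repetitions, as $P_1,\dots,P_m$. The *long layout* is the single sentence $1P_11P_2\dots1P_m$. The *short layout* has $m$ sentences. The $i$-th consists of an identifier followed by $P_i$, where the identifier is a fixed-length binary code of $i$ interleaved with $1$'s like a core. The identifiers have length $O(\log n)$ and make the sentences distinct.

**Lemma 6.** *In both layouts, $s(x,y)$ and $s(x',y')$ conflict if and only if $xy$ and $x'y'$ are adjacent in $\Gamma^{a+b}$. Moreover, $c(s(x,y))=T$ and $d(s(x,y))\le T/\tau$. All other strings have $c=0$.*

*Proof.* The maximal runs of at least two zeros are exactly the runs displayed in the blocks. Between two consecutive such runs of a sentence lies a core or a single separator $1$. In an occurrence of $s(x,y)$, the factor $\kappa(x)$ has $00$ on both sides, so it fills the whole space between two consecutive runs. It is too long to be a separator. Hence every occurrence of $s(x,y)$ is centered on a displayed core $\kappa(x)$ and stays inside its block. No copy of $s(x,y)$ is a whole sentence, because sentences begin with $1$.

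Occurrences centered on the same core are nested, and occurrences in different blocks are disjoint. It remains to consider the two cores of a block $E(x,p;x',p')$. Its middle run has length at least $2L-1$, which is at least every $r(y)$. So $s(x,y)$ occurs around the first core, and $s(x',y')$ around the second, exactly when

$$r(y)\le r(p)+\Delta_j\quad\text{and}\quad r(y')\le r(p')+\Delta_j.\tag{3}$$

Neither occurrence contains the other. They cross exactly when they share a zero of the middle run, that is, when

$$r(y)+r(y')\ge r(p)+r(p').\tag{4}$$

Together, (3) and (4) imply $|r(y)-r(p)|\le\Delta_j$ and $|r(y')-r(p')|\le\Delta_j$. By Lemma 5, $y$ then begins with $p$ and $y'$ begins with $p'$. Conversely, these two prefix conditions imply (3) and (4), by the same lemma.

Thus the blocks of the first kind create exactly the edges of $\Gamma^{a+b}$ whose words first differ within the first $a$ letters. The blocks of the second kind create exactly the remaining edges. In particular, no $s(x,y)$ conflicts with itself.

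The claims about $c$ hold by construction. Occurrences of $s(x,y)$ that are not gold lie in blocks of the first two kinds. The core $\kappa(x)$ appears once in each of fewer than $n^a$ blocks of the first kind. It appears twice in each of at most

$$\frac{n^2}2\sum_{i=0}^{b-1}n^i\le n^{b+1}\le n^a$$

blocks of the second kind. So $d(s(x,y))\le3n^a=T/\tau$. □

**Lemma 7.** *Both layouts can be built in polynomial time. With $\mu=(\alpha(\Gamma)/n)^{a+b}$, each of $W^*/K$, $R^*$ and $J^*$ lies in $[(1-1/\tau)\mu,\ \mu]$. If $b\ge1$, then $N=\Theta(n^{2a+b})$ in both layouts, and $\ell=O(n^b)$ in the short layout.*

*Proof.* There are $3\tau n^{2a}$ blocks of the third kind, and at most $2n^{2a}$ others. Each has length at least $n^b$ and at most $O(n^b+\log n)$. This proves the claims about time and size.

We have $K=Tn^{a+b}$. By Lemma 6 and (2), any compatible set contains at most $\alpha(\Gamma)^{a+b}$ of the strings $s(x,y)$, and its other members give no hits. Hence $H\le K\mu$, which proves the three upper bounds.

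A maximum independent set of $\Gamma^{a+b}$ gives a compatible set with $H=K\mu$ and $M\le K\mu/\tau$. For this set, $R=\mu$, $W/K\ge(1-1/\tau)\mu$, and $J\ge\mu/(1+1/\tau)\ge(1-1/\tau)\mu$. □

### 4.3 NP-Hardness of Approximating the Problems

*Proof of Theorem 1(b) and (c).* For (b), take $\beta=1$ and the long layout. For (c), take the short layout. Put $e=\min\{2/3,(1+\beta)/2\}$.

The numbers $\gamma=b/(2a+b)$, for integers $a>b\ge1$, are dense in $(0,1/3)$. Choose $a$ and $b$ so that

$$\min\{\beta,1/3\}-\varepsilon<\gamma<\min\{\beta,1/3\}.$$

Then

$$\frac{a+b}{2a+b}=\frac{1+\gamma}2>e-\frac\varepsilon2.$$

Apply the construction with $\tau=2$ to an instance of Fact 2 with $\delta=\varepsilon/8$. We may assume that $n$ is large, since graphs of bounded size can be solved directly. In the short layout, $\ell=O(n^b)=O(N^\gamma)$, so $\ell\le N^\beta$.

By Lemma 7 and $J\le F_1\le2J$, each of $W^*/K$, $R^*$ and $F_1^*$ lies in $[\mu/2,2\mu]$. Each is therefore at least $\frac12n^{-\delta(a+b)}$ if $\alpha(\Gamma)\ge n^{1-\delta}$, and at most $2n^{-(1-\delta)(a+b)}$ if $\alpha(\Gamma)\le n^\delta$. The quotient of these thresholds is

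$$\tfrac14n^{(1-2\delta)(a+b)}=\Omega\big(N^{(1-2\delta)(1+\gamma)/2}\big)=\Omega\big(N^{e-3\varepsilon/4}\big).$$

For large $n$ this exceeds $N^{e-\varepsilon}$. Since $K$ is known, an approximation of $W^*$, $R^*$ or $F_1^*$ within $N^{e-\varepsilon}$ would distinguish the two cases of Fact 2. □

## 5 Bounds for Short Sentences and High Scores

The WSJ10 treebank studied in [10] has short sentences, and its optimal $F_1$ is high. We consider the effect of each property separately.

**Theorem 2.** *Let the alphabet be part of the input. For $\ell\le4$, the three problems can be approximated within $10$ in polynomial time. For $\ell\le5$, approximation within $N^{1/2-\varepsilon}$ is NP-hard for every $\varepsilon\in(0,1/2)$.*

By Theorem 1(a), the exponent $1/2$ is optimal for every constant length bound of at least five.

*Proof.* Suppose $\ell\le4$. Fix weights $w$ and define $V$ as in Section 4.1. Its members have length two or three. For each $k\in\{2,3\}$, view a member of length $k$ as an arc from its prefix of length $k-1$ to its suffix of length $k-1$. Two crossing occurrences of length $k$ start one position apart. So two such strings conflict only if the head of one arc is the tail of the other.

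The loops are powers of single letters. They lie at different nodes, and hence form a compatible set. Among the other arcs, those going from the first side to the second side of a partition of the nodes also form a compatible set. A random partition captures a quarter of their weight in expectation, and the method of conditional expectations finds one that does at least as well.

We obtain four compatible sets, two for each $k$. The best has weight at least $w(V)/(1+4+1+4)$, and Corollary 1 applies.

For the hardness, take a graph $\Gamma$ on $[n]$ and the alphabet $[n]\cup\{\#,e_1,\dots,e_{2n}\}$. Use one unbracketed sentence $\#u\#v\#$ per edge $\{u,v\}$. Add the bracketed sentences $(\#v\#)e_i$ for all $v$ and $i$.

The strings $\#v\#$ have conflict graph $\Gamma$, with $c=2n$ and $d\le n$. All other strings have $c=0$. Also $K=2n^2$ and $N=\Theta(n^2)$. As in Lemma 7, each of $W^*/K$, $R^*$ and $F_1^*$ lies in $[\mu/2,2\mu]$, now with $\mu=\alpha(\Gamma)/n$. Fact 2 gives a gap of $n^{1-2\delta}/4=\Omega(N^{1/2-\delta})$, and we take $\delta=\varepsilon/2$. □

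When the optimal $F_1$ exceeds $2/3$, much better guarantees are possible. We use two results about vertex covers. A vertex cover of at most twice the minimum weight can be found in polynomial time [2,3]. Khot and Regev [8] showed, assuming the Unique Games Conjecture, that for every $\delta\in(0,1/4)$ it is NP-hard to distinguish $\alpha(\Gamma)\ge(1/2-\delta)n$ from $\alpha(\Gamma)\le\delta n$. A proof of that conjecture is given in the recent preprint [11]. We keep it as an explicit hypothesis, used only in part (b) below.

**Theorem 3.** *(a) A polynomial-time algorithm finds a UWNTS grammar whose $F_1$ score $g$ satisfies*

$$g\le F_1^*\le\frac2{3-g}.$$

*In particular, $g\ge3-2/F_1^*$ when $F_1^*>2/3$.*

*(b) Assume the Unique Games Conjecture. For every rational $f\in[2/3,1)$ and every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $F_1^*\ge f-\varepsilon$ from $F_1^*\le3-2/f+\varepsilon$, even for a single binary sentence.*

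*Proof.* (a) For each candidate value $\lambda$ of $J^*$ from Section 3, form $V$ for the weights $w_\lambda$. Compute a 2-approximate minimum weight vertex cover of its conflict graph, and take the complement $C$ in $V$. Return the set with the best $F_1$.

The claim is immediate if $F_1^*\le2/3$. Otherwise consider the run with $\lambda=J^*>1/2$. We have $w_\lambda(V)\le c(V)\le K$. By Lemma 2, a minimum vertex cover weighs $w_\lambda(V)-\lambda K$. Hence

$$w_\lambda(C)\ge2\lambda K-w_\lambda(V)\ge(2\lambda-1)K.$$

Since $0\le2\lambda-1\le\lambda$, Lemma 2 gives $J(C)\ge2\lambda-1$. The claim follows from the identity $\varphi(2\lambda-1)=3-2/\varphi(\lambda)$.

(b) Put $\lambda=f/(2-f)$ and $\theta=2\lambda-1\in[0,1)$, so that $\varphi(\lambda)=f$ and $\varphi(\theta)=3-2/f$. Add $\lfloor\theta n/(1-\theta)\rfloor$ isolated vertices to an $n$-vertex instance of [8]. Let $\mu$ be the independence number of the new graph divided by its number of vertices. In the two cases,

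$$\mu\ge\lambda-\delta-o(1)\qquad\text{or}\qquad\mu\le\theta+\delta+o(1).$$

Apply Lemma 7 to the new graph, with $a=1$, $b=0$ and the long layout. Then $(1-1/\tau)\mu\le J^*\le\mu$. Since $\varphi$ is continuous and increasing, the claim follows by taking $\delta$ small and $\tau$ and $n$ large. □

## 6 Discussion

Parts (a) and (b) of Theorem 1 remain true if whole-sentence brackets are scored, which adds $|S|$ to both $H$ and $K$. For (a), adding a nonnegative constant to a linear objective preserves an approximation ratio, and Lemma 2 holds for the objective $|S|+w_\lambda(C)$ and the new $K$. For (b), only one bracket is added, which changes the optimal scores in the reduction by a bounded factor. The lower bounds for restricted lengths do depend on our convention. If whole-sentence brackets are scored, the grammar that just lists the sentences is already within a factor $\ell$ of the optimum.

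Our results are about the worst case. They do not change the numerical bounds for the WSJ10 in [10], where integer programming succeeds. They show that, unless $\mathrm P=\mathrm{NP}$, every polynomial-time bounding method overestimates the best score of some treebanks by a factor greater than $N^{2/3-\varepsilon}$, and that a factor $3N^{2/3}$ can always be achieved.

Luque and Infante-Lopez also study the subclass UWNTS-SC, in which constituents may not overlap as strings, whether or not the overlap occurs in the treebank. Our arguments do not cover it. All the strings $s(x,y)$ overlap, and a tower need not be compatible in this stronger sense. We leave the approximation threshold of that subclass open.

## References

1. Akcoglu, K., Aspnes, J., DasGupta, B., Kao, M.-Y.: Opportunity cost algorithms for combinatorial auctions. In: Computational Methods in Decision-Making, Economics and Finance. Kluwer (2002). arXiv:cs/0010031
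2. Bar-Yehuda, R., Even, S.: A linear-time approximation algorithm for the weighted vertex cover problem. Journal of Algorithms 2(2), 198–203 (1981)
3. Bar-Yehuda, R., Even, S.: A local-ratio theorem for approximating the weighted vertex cover problem. Annals of Discrete Mathematics 25 (1985)
4. Bonnet, É., Dumas, M., Duron, J.: Independent set hardness in graphs of bounded twin-width and low-radius merge-width. arXiv:2607.00244 (2026)
5. Bonnet, É., Geniet, C., Kim, E.J., Thomassé, S., Watrigant, R.: Twin-width III: Max Independent Set, Min Dominating Set, and Coloring. arXiv:2007.14161 (2020)
6. Clark, A.: PAC-learning unambiguous NTS languages. In: ICGI 2006. LNCS (LNAI), vol. 4201, pp. 59–71. Springer (2006)
7. Dinkelbach, W.: On nonlinear fractional programming. Management Science 13(7), 492–498 (1967)
8. Khot, S., Regev, O.: Vertex cover might be hard to approximate to within $2-\varepsilon$. Journal of Computer and System Sciences 74(3), 335–349 (2008)
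9. Luque, F.M., Infante-Lopez, G.: Upper bounds for unsupervised parsing with Unambiguous Non-Terminally Separated grammars. In: Proceedings of CLAGI, 12th EACL, pp. 58–65 (2009)
10. Luque, F.M., Infante-Lopez, G.: Bounding the maximal parsing performance of Non-Terminally Separated grammars. In: ICGI 2010. LNCS (LNAI), vol. 6339, pp. 135–147. Springer (2010)
11. OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (2026)
12. Puthiya Parambath, S., Usunier, N., Grandvalet, Y.: Optimizing F-measures by cost-sensitive classification. In: Advances in Neural Information Processing Systems 27 (2014)
13. Shayegh, B., Wen, Y., Mou, L.: Tree-averaging algorithms for ensemble-based unsupervised discontinuous constituency parsing. arXiv:2403.00143 (2024)
14. Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing 3(6), 103–128 (2007)
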